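# Memory Accelerates Evolutionary Dynamics Beyond Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Harper and Safyan proposed momentum as a model of intergenerational memory and found that it speeds up the replicator dynamic by a constant factor. We determine how much any deterministic memory can achieve, counting fitness evaluations $T$ and allowing only polylogarithmic dependence on the number of types. For games with a concave potential and any fixed number of players, the optimal error is $T^{-3}$ up to logarithms, rather than Nesterov's $T^{-2}$. For arbitrary smooth landscapes, the optimal average invasion rate is $T^{-3/2}$ up to logarithms, rather than the extragradient rate $T^{-1}$. The second result covers smooth monotone variational inequalities on the simplex and coarse correlated equilibria of general-sum games. Both results rest on one mechanism: each type remembers its highest past frequency. A Kullback–Leibler Lyapunov function shows that these records have small total mass, and this allows the Jacobian of the landscape to be learned from past fitness values.

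## 1 Introduction

The replicator equation is a basic model of selection, and its multiplicative weights discretization is a basic algorithm for optimization and games on the simplex. Harper and Safyan [1] add momentum $\beta$ to this equation and interpret it as memory passed between generations. For small learning rates, convergence time is multiplied by about $1-\beta$. Their experiments also show that momentum can break the cycles of rock-paper-scissors. Behind these observations is a more general question: *how fast can a population reach equilibrium with the best possible memory?*

Two rates are the classical benchmarks. With a concave potential, Nesterov momentum gives error $O(\log n/T^2)$ for $n$ types [2, 3]. Without a potential, looking ahead gives $O(\log n/T)$ [4]. In high-dimensional Euclidean space these exponents cannot be improved, even for linear landscapes [5]. In $\ell_1$ geometry the first is also optimal if the gradient is only assumed Lipschitz [6].

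We show that both exponents can be improved for the landscapes of evolutionary game theory. The idea is to learn how the types affect one another. There are $n^2$ interactions, but each matters only in proportion to the frequencies involved. The obstacle is that the set of common types keeps changing. We remove it by halving a type's response to selection whenever the type is setting a new frequency record. Under a stability hypothesis, the peak frequencies of all types then sum to $O(\log n)$ for all time.

The closest earlier work is by Karmarkar, O'Carroll and Sidford [7], who solve bilinear zero-sum games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. This matches a lower bound of Kornowski and Shamir [8]. It also gives a cubic rate for minimizing $\|Vx\|_2^2$ when the minimum is zero and products with $V$ and $V^\top$ are available. Our use of memories on dyadic time scales adapts the multi-point proximal method of [7]. In Euclidean space, learning curvature improves rates under bounds on the dimension [9] or on the spectrum of the Hessian [10]. Other related work treats local acceleration in games [11], replicator dynamics with linear filters [12], and the impossibility of acceleration under the weaker assumption of entropy-smoothness [13].

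The contributions are: (1) the record mechanism and its Lyapunov theorem; (2) the rate $\tilde O(T^{-3})$ for polynomial concave potentials, and $\tilde O(T^{-5/2})$ for every concave potential with Lipschitz Hessian; (3) the rate $\tilde O(T^{-3/2})$ for every smooth landscape, with no linearity, zero-sum or monotonicity assumption; and (4) lower bounds showing that the exponents $3$ and $3/2$ are optimal. The second lower bound is essentially that of [8]. To our knowledge the other results are new, apart from the special cases just described. The main text defines the dynamic and states the theorems, and the supplement contains the proofs.

## 2 Preliminaries

Let $\Delta$ be the probability simplex in $\mathbb R^n$, with $n\ge2$, and let $0<\varepsilon\le1/2$. Products, quotients, squares, maxima and logarithms of vectors are taken coordinatewise, and $x\cdot y$ is the inner product. For a matrix, $|M|=\max_{ij}|M_{ij}|$. Implied constants in the theorems and proofs are absolute.

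### 2.1 Fitness Landscapes

A landscape is a $C^1$ map $f$ from a neighborhood of $\Delta$ to $\mathbb R^n$, with Jacobian $J$. We call it **smooth** if, for all $x,y\in\Delta$,
$$\|f(x)\|_\infty\le1,\qquad |J(x)|\le1,\qquad |J(x)-J(y)|\le\|x-y\|_1 .$$
Every linear landscape $f(x)=Ax$ with $|A|\le1$ is smooth. So is the landscape of a symmetric $N$-player game with payoffs in $[-1,1]$, after division by $N^2$.

The landscape has a **concave potential** if $f=\nabla U$ and $U$ is concave on $\Delta$. We then write $U^*=\max_\Delta U$. It is **contractive** if $(f(x)-f(y))\cdot(x-y)\le0$ on $\Delta$.

An **evaluation** returns $f(x)$ at a chosen $x\in\Delta$. We count evaluations only, and allow exact arithmetic and unrestricted computation between them.

### 2.2 Invasion and Evolutionarily Stable States

A **mixture** $\pi$ is a finitely supported distribution on $\Delta$, such as a weighted history of the population. Its **invasion rate** is
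$$I(\pi)=\max_{u\in\Delta}\ \mathbb E_{x\sim\pi}\,[f(x)\cdot(u-x)] .$$
This is the largest average excess fitness of any type. For a single state, $I\le\varepsilon$ says that the state is an $\varepsilon$-Nash equilibrium. A state $\hat x$ is a **global evolutionarily stable state** (ESS) if $f(x)\cdot(\hat x-x)>0$ for all $x\ne\hat x$.

### 2.3 Information Divergence

For $u\ge0$ and $v>0$, let $D(u,v)=\sum_i\big(u_i\log(u_i/v_i)-u_i+v_i\big)\ge0$. For $y,z\in\Delta$ with $z>0$, Pinsker's inequality and Taylor's theorem give
$$2D(y,z)\ge\|y-z\|_1^2,\qquad 2D(y,z)\ge\sum_i\frac{(y_i-z_i)^2}{\max(y_i,z_i)}. \tag{1}$$

## 3 Evolutionary Dynamics with Record Memory

The state consists of a population $z\in\Delta$, a **record** $r\ge z$, and $m\ge0$ exponentially decaying memories $w^1,\dots,w^m\in\Delta$. All of them start at the uniform distribution. A **move with impulse** $g\in\mathbb R^n$ leads to the population $z'\in\Delta$ determined by
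$$z'\,r'\prod_{k=1}^m w'^k\ \propto\ z\,r\prod_{k=1}^m w^k\ \exp(g),\qquad r'=\max(r,z'). \tag{2}$$
There are two kinds of move.

- In a **selection move**, $w'^k=w^k$.
- In a **memory move**, $g=0$ and $w'^k=(w^k+2^{-k}z')/(1+2^{-k})$.

The $i$th coordinate of the left side of (2) increases continuously and strictly from $0$ to $\infty$ with $z_i'$. Hence exactly one proportionality constant puts $z'$ in $\Delta$, and $z'>0$. Without $r$ and the $w^k$, equation (2) is the multiplicative weights form of the replicator dynamic.

### 3.1 Lyapunov Stability and Records

The **cost** of a selection move is $D(z',z)+\frac12\|r'-r\|_1$. The cost of a memory move is this quantity plus $\sum_k2^{-k}\|z'-w'^k\|_1^2$. Put
$$V(u)=D(u,z)+D(u,r)+\sum_kD(u,w^k),\qquad \Lambda=(m+2)\log n+1 .$$

**Theorem 1.** *Consider any finite sequence of moves from the initial state, with impulses $g_j$, endpoints $z_j$, total cost $C$ and final record $r$. For every $u\in\Delta$,*
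$$\sum_jg_j\cdot(u-z_j)+C\le\Lambda,\qquad \|r\|_1\le1+2C. \tag{3}$$
*If $\hat x$ is a global ESS and each $g_j$ is a nonnegative multiple of $f(z_j)$, then $V(\hat x)$ never increases and $\sum_i\max_jz_{j,i}\le1+2\Lambda$.*

Controlling a running maximum by a logarithmic potential was suggested by the pathwise form of Doob's inequality [14].

### 3.2 Forecasts

Theorem 1 measures each impulse at the endpoint of its move, where fitness has not yet been observed. We therefore move according to a forecast and then correct the error, as in extragradient methods [4].

**Lemma 1.**

1. *(Predictor.) Let $G:\Delta\to\mathbb R^n$ be continuous and let $\kappa>0$. From any state there exist $\tau\in(0,1]$ and $y\in\Delta$ such that the selection move with impulse $\tau G(y)$ ends at $y$. Its cost is at most $\kappa$, and equals $\kappa$ if $\tau<1$.*
2. *(Corrector.) If a selection move with impulse $\xi$ leads from $y$ to $y'$, and $\|\xi\|_\infty\le1$, then $\xi\cdot(y'-y)\le8\,y\cdot\xi^2$.*

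For a predictor we always write $s=y-z$ for the displacement and $\rho=\max(r,y)$ for the new record. By (1),
$$\|s\|_1^2\le2\kappa,\qquad \sum_is_i^2/\rho_i\le2\kappa,\qquad\|\rho-r\|_1\le2\kappa. \tag{4}$$
A **generation** consists of a predictor, a corrector with $\|\xi\|_\infty\le1$, and possibly a memory move. Theorem 1 and Lemma 1 give, for all $u\in\Delta$,
$$\sum_t\big(\tau_tG_t(y_t)+\xi_t\big)\cdot(u-y_t)+C\ \le\ \Lambda+8\sum_ty_t\cdot\xi_t^2. \tag{5}$$
At most $C/\kappa$ generations have $\tau_t<1$.

## 4 Effect of Memory on Rate of Convergence

### 4.1 Time to Converge on Linear Landscapes

The classical model of $n$ alleles at one locus has $f(x)=Ax$ with $A$ symmetric. Its potential is half the mean fitness.

**Theorem 2.** *Let $A$ be symmetric with $|A|\le1$, and let $U(x)=\frac12x\cdot Ax$ be concave on $\Delta$. For every $T\ge1$ there is a dynamic with record memory that observes only the fitness of its initial population and of its $T$ subsequent populations, and forms a weighted average $x_T$ of them with*
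$$U^*-U(x_T)=O\!\left(\frac{\log^2n}{T^3}\right).$$

Roughly, momentum supplies a factor $T^{-2}$. The remaining factor comes from learning: the Hessian weighted by the records has trace $O(\log n)$, so the curvature not yet learned averages $O(\log n/T)$ per generation.

### 4.2 Time to Converge on Nonlinear Landscapes

Say that $J$ has **degree $d$ up to $\varepsilon$** if, on every segment in $\Delta$, it is entrywise within $\varepsilon$ of a matrix polynomial of degree at most $d$, where $d\ge1$.

**Theorem 3.** *Let $f$ be smooth with concave potential $U$. A deterministic procedure finds $x\in\Delta$ with $U^*-U(x)\le\varepsilon$ using*

1. *$O\big(\varepsilon^{-2/5}\log^2(n/\varepsilon)\big)$ evaluations in general;*
2. *$O\big(\varepsilon^{-1/3}d^6\log^6(nd/\varepsilon)\big)$ evaluations if $J$ has a known degree $d$ up to $\varepsilon$.*

Part 2 covers games with any fixed number of players. It also covers logistic regression on the simplex with features in $[-1,1]$, where analyticity gives $d=O(\log(1/\varepsilon))$ [15].

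## 5 Memory accelerates selection even when it cycles

Without a potential, a population may cycle indefinitely. Its history can nevertheless become nearly uninvadable.

**Theorem 4.** *For every smooth landscape, a deterministic procedure finds a mixture $\pi$ of evaluated states with $I(\pi)\le\varepsilon$ using $O\big(\varepsilon^{-2/3}\log^6(n/\varepsilon)\big)$ evaluations.*

Let $\bar x$ be the mean of $\pi$. Three consequences are immediate.

- If an ESS satisfies $f(x)\cdot(\hat x-x)\ge\mu\|x-\hat x\|_1^2$ on $\Delta$, then $\|\bar x-\hat x\|_1^2\le\varepsilon/\mu$ by Jensen's inequality.
- If $f$ is contractive, then $f(u)\cdot(u-\bar x)\le\varepsilon$ for all $u\in\Delta$. Thus $\bar x$ is an $\varepsilon$-solution of the monotone variational inequality in the sense of [4].
- If $f$ is linear and contractive, then $x\cdot f(x)$ is concave on $\Delta$, so $\bar x$ is an $\varepsilon$-Nash equilibrium. This includes every zero-sum game.

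The theorem also applies to several populations. Consider a game with $N$ players, at most $n$ actions each, and payoffs $u_p\in[0,1]$. A query at a product distribution $x$ returns all the expected payoffs $u_p(a,x_{-p})$. A mixture $\pi$ of product distributions is an **$\varepsilon$-coarse correlated equilibrium** if, for every player $p$,
$$R_p(\pi):=\max_a\mathbb E_{x\sim\pi}[u_p(a,x_{-p})-u_p(x)]\le\varepsilon .$$

**Corollary 1.** *In every such game, an $\varepsilon$-coarse correlated equilibrium can be found with $\varepsilon^{-2/3}\,\mathrm{poly}(N,\log(n/\varepsilon))$ queries.*

Optimistic no-regret learning uses $\varepsilon^{-1}\mathrm{poly}(N,\log(n/\varepsilon))$ such queries [16]. That method is uncoupled, whereas ours is centralized.

## 6 No deterministic memory does better

**Theorem 5.** *Let $K=T+1$ and $n\ge4K$. Consider any deterministic procedure that makes $T$ evaluations of $f(x)=Ax$, where $|A|\le1$.*

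1. *If it outputs a state $x$, then $U^*-U(x)\ge1/(2048K^3\log n)$ for some symmetric negative semidefinite $A$.*
2. *If it outputs a mixture $\pi$, then $I(\pi)\ge1/\big(2048(K\log n)^{3/2}\big)$ for some skew-symmetric $A$.*

Theorem 2, Theorem 3(2) for fixed $d$, and Theorem 4 are therefore optimal up to logarithmic factors when $n\ge4(T+1)$.

## 7 Discussion

Memory can improve the exponent of convergence on the simplex beyond the rates of Nesterov momentum and extragradient methods. The optimal exponents are $3$ for games with a concave potential and $3/2$ for general smooth landscapes.

These are results about information, and we make no claim about running time. In Theorem 2, the predictor for a fixed $\tau$ solves a convex problem. In general we obtain it from Brouwer's theorem. Theorems 3 and 4 also evaluate fitness away from the current population, so they are better read as algorithms than as biological models. We leave open the optimal exponent in Theorem 3(1), and whether randomization helps.

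## Broader Impact discussion

The work is theoretical. It may be useful where fitness or payoff evaluations cost much more than computation.

## 8 Supplemental Material

### 8.1 Proof of Theorem 1

By (2), $g$ differs by a constant vector from the sum of $\log(v'/v)$ over $v=z,r,w^1,\dots,w^m$. Constant vectors are orthogonal to $u-z'$. For each $v$, the definition of $D$ gives
$$\log(v'/v)\cdot(u-z')=D(u,v)-D(u,v')-D(v',v)+\log(v'/v)\cdot(v'-z').$$
The last term vanishes for $v=z$. It vanishes for $v=r$, because $r_i'\neq r_i$ implies $r_i'=z_i'$. It also vanishes for $v=w^k$ in a selection move. In a memory move, $w'^k-w^k=2^{-k}(z'-w'^k)$, so by (1) the term equals
$$-2^k\big(D(w'^k,w^k)+D(w^k,w'^k)\big)\le-2^{-k}\|z'-w'^k\|_1^2 .$$
Thus every move satisfies
$$g\cdot(u-z')+\Big(\text{cost}-\tfrac12\|r'-r\|_1\Big)\le V(u)-V'(u). \tag{6}$$

Initially $V(u)\le(m+2)\log n$. At the end, Jensen's inequality gives
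$$V(u)\ge D(u,r)\ge\|r\|_1-1-\log\|r\|_1\ge\tfrac12\|r\|_1-1 .$$
The increments $\|r'-r\|_1$ sum to $\|r\|_1-1$, which is therefore at most $2C$. Summing (6) proves (3).

Under the ESS hypothesis with $u=\hat x$, both terms on the left of (6) are nonnegative. So $V(\hat x)$ does not increase, and (3) gives $C\le\Lambda$. ∎

### 8.2 Proof of Lemma 1

Fix the state, and let $Z(g)$ be the endpoint of the selection move with impulse $g$. Then $Z(0)=z$. We claim that
$$Z(g+\xi)\le e^{2\|\xi\|_\infty}Z(g). \tag{7}$$
Let $\varphi_i(t)=t\max(r_i,t)$, $p=Z(g)$ and $q=Z(g+\xi)$. Then $\varphi_i(q_i)=be^{\xi_i}\varphi_i(p_i)$ for a constant $b$. Some $i$ has $q_i\le p_i$, so $b\le e^{\|\xi\|_\infty}$. Whenever $q_i>p_i$, we have $q_i/p_i\le\varphi_i(q_i)/\varphi_i(p_i)\le e^{2\|\xi\|_\infty}$. This proves (7), and hence the continuity of $Z$.

For part 1, let $\chi(\tau,y)$ be the cost of the move with impulse $\tau G(y)$. By Brouwer's theorem, the continuous map
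$$(\tau,y)\mapsto\big(\operatorname{clip}_{[0,1]}(\tau+\kappa-\chi(\tau,y)),\ Z(\tau G(y))\big)$$
has a fixed point in $[0,1]\times\Delta$. Since $\chi(0,y)=0$, it has $\tau>0$. The first coordinate gives $\chi=\kappa$ if $\tau<1$, and $\chi\le\kappa$ if $\tau=1$.

For part 2, (7) gives $y'\le8y$. A record rises only where $y_i'>y_i$, so (2) implies
$$Q:=\xi\cdot(y'-y)\ge\log(y'/y)\cdot(y'-y)\ge\sum_i\frac{(y_i'-y_i)^2}{8y_i}.$$
Cauchy–Schwarz now gives $Q^2\le(y\cdot\xi^2)\,8Q$. ∎

### 8.3 Learning the Jacobian

**Probes.** A nonzero vector $s$ with coordinate sum zero can be written as $\frac12\|s\|_1(p-q)$ with $p,q\in\Delta$. Given $w\in\Delta$ and $h\in(0,1)$, evaluate $f$ at $(1-h)w+hp$ and at $(1-h)w+hq$. The rescaled difference is exactly $\tilde Js$, where $\tilde J$ is the average of $J$ between these points. Moreover $|\tilde J-J(w)|\le2h$. We call this a probe at $w$ of width $h$. For $s=0$ no evaluation is needed.

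We use two classical quasi-Newton updates, the symmetric rank-one update and Broyden's update [17].

**Lemma 2.** *Let $0\preceq B\preceq H$ and $v=(H-B)s$. Define $B'=B+vv^\top/(s\cdot v)$, or $B'=B$ if $s\cdot v=0$. Let $\Gamma\ge0$ be the diagonal of $B'-B$. Then $B\preceq B'\preceq H$ and $v^2=(s\cdot v)\Gamma$. If (4) holds, then $s\cdot v\le2\kappa\,\rho\cdot\Gamma$.*

*Proof.* If $s\cdot v=0$, then $v=0$ and the claims are trivial. Otherwise, Cauchy–Schwarz for the form $H-B$ gives $B'\preceq H$, and the identity holds by definition. Finally, $(s\cdot v)^2\le2\kappa\,\rho\cdot v^2=2\kappa(s\cdot v)\,\rho\cdot\Gamma$. ∎

**Lemma 3.** *For $t\le T$, suppose that*

- *$|M_t|\le b_t\le2$, and $|M_{t+1}-M_t|\le\delta_t$ when $t<T$;*
- *$0<\rho_1\le\dots\le\rho_T$ and $\|\rho_T\|_1\le R$;*
- *$q_t:=\sum_js_{t,j}^2/\rho_{t,j}\le2\kappa$ and $\|o_t-M_ts_t\|_\infty\le4\kappa\|s_t\|_1$.*

*Start from $B_1=0$. To obtain $B_{t+1}$, add $(o_t-B_ts_t)(s_t/\rho_t)^\top/q_t$ to $B_t$ if $s_t\ne0$. Then clip the entries to $[-b_t,b_t]$, and then to $[-b_{t+1},b_{t+1}]$. The resulting matrices satisfy*
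$$\sum_{t\le T}\rho_t\cdot\big((M_t-B_t)s_t\big)^2=O\Big(\kappa R^2\Big[1+T\kappa^2+\sum_{t<T}(b_t\delta_t+\delta_t^2)\Big]\Big).$$

*Proof.* Fix a row index, let $E$ be that row of $M-B$, and follow $P=\rho\cdot E^2\ge0$, starting from $\rho=0$. It changes in four ways.

- Raising the weights to $\rho_t$ happens when $\|E\|_\infty\le4$. This adds at most $16R$ over the whole run.
- The rank-one update changes $P$ by $(e^2-(E\cdot s_t)^2)/q_t$, where $e$ is the observation error in this row. Since $\|s_t\|_1^2\le Rq_t$, this is at most $16\kappa^2R-(E\cdot s_t)^2/(2\kappa)$.
- Clipping to an interval containing the entries of the current target does not increase $P$.
- Changing the target from $M_t$ to $M_{t+1}$, between the two clippings, adds at most $R(4b_t\delta_t+\delta_t^2)$.

Hence, for each row, $\sum_t(E_t\cdot s_t)^2$ is at most $O(\kappa R)$ times the bracket in the statement. Sum over the rows with weights $\rho_T\ge\rho_t$. ∎

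### 8.4 Proof of Theorem 2

We begin with two facts that are also used for Theorem 3.

**Normalization.** Replace $U(x)$ by $\frac14U\big(x+(1-\sum_jx_j)e_1\big)$. On $\Delta$, this divides the potential by four and replaces $f$ by $(f-f_1\mathbf 1)/4$. The new Jacobian has entries $\frac14(e_i-e_1)^\top J(e_j-e_1)$. Smoothness and approximate degree are preserved, and $H:=-J$ is now positive semidefinite on all of $\mathbb R^n$. The factor four affects only constants.

**Averaging.** We use Nesterov's averaging, with partial steps damped as in [18]. Given $x,y\in\Delta$, $S\ge0$, $a>0$ and $\tau\in(0,1]$, put
$$X(y)=\frac{Sx+ay}{S+a},\qquad S'=S+\tau a,\qquad x'=\frac{Sx+\tau ay}{S'}. \tag{8}$$
Let $u$ maximize $U$, and write $X=X(y)$. For every differentiable concave $\tilde U\ge U$ on $\Delta$,
$$S'(U^*-U(x'))\le S(U^*-U(x))+\tau a\nabla\tilde U(X)\cdot(u-y)+\tau(S+a)(\tilde U-U)(X). \tag{9}$$
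Indeed, the tangent inequality for $\tilde U$ at $X$ gives
$$SU(x)+aU^*\le(S+a)\tilde U(X)+a\nabla\tilde U(X)\cdot(u-y).$$
Concavity of $U$ gives $S'U(x')\ge(1-\tau)SU(x)+\tau(S+a)U(X)$. Together these give (9).

Given an estimate $B$ of $H$, the forecast will be
$$G(y)=af(X(z))-\lambda B(y-z),\qquad\lambda=\frac{a^2}{S+a}. \tag{10}$$

**The dynamic.** Take $m=0$, $\kappa=6\Lambda/T$ and $\lambda=1/(4\kappa)$. Start with $S=0$, $B=0$ and $x=z$. In each generation:

1. Choose $a>0$ with $a^2=\lambda(S+a)$, and make the predictor move for (10). No corrector is used.
2. Evaluate $f(y)$, which gives $Hs=f(z)-f(y)$.
3. Update $B$ by Lemma 2, and $(S,x)$ by (8).

The value $f(X(z))$ is already known, because $f$ is affine and $X(z)$ is an average of evaluated states.

**Analysis.** Apply (9) with
$$\tilde U(p)=U(p)+\tfrac12(p-X(z))^\top(H-B)(p-X(z)),$$
where $B$ is the estimate before the update. This function is concave and dominates $U$. We have $a\nabla\tilde U(X)=G(y)$, and the last term of (9) is $\frac12\tau\lambda\,s\cdot v\le\frac14\rho\cdot\Gamma$.

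Since $B\preceq H$ throughout, $\sum_t\Gamma_t\le\mathbf 1$. These last terms therefore sum to at most $\frac14(1+2C)$. Summing (9) and using (3),
$$S_T(U^*-U(x_T))+C/2\le\Lambda+\tfrac14\le\tfrac32\Lambda .$$
So $C\le3\Lambda$, and at least $T/2$ generations have $\tau=1$. Each of them raises $\sqrt S$ by at least $a/(2\sqrt{S+a})=\sqrt\lambda/2$. Hence $S_T\ge\lambda T^2/16=T^3/(384\Lambda)$, and the error is at most $576\Lambda^2/T^3$. ∎

### 8.5 Proof of Theorem 3

Normalize as in Section 8.4 and take $m=0$. Let $\ell=\log(nd/\varepsilon)$, with $d=1$ in part 1. For a parameter $\theta\in(0,1)$ chosen below, set
$$\kappa=\theta,\qquad S^*=\frac{\Lambda+3}{\varepsilon},\qquad T^*=\Big\lceil\frac{\Lambda+3+2\log S^*}{\theta}\Big\rceil+2=O(\ell/\theta).$$

Start with $S_0=1$ and $x_0=z$, and stop when $S\ge S^*$. A generation takes $a=\theta S$ and makes the predictor move for (10). It then makes the corrector move with
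$$\xi=\tau af(X(y))-\tau G(y)=-\tau\lambda(\bar H-B)s,$$
and applies (8). Here $\bar H$ is the average of $H$ between $X(z)$ and $X(y)$. Note that $|\bar H-H(x)|\le2\theta$ and $\lambda\le\theta^2S^*$.

Suppose that the first $t\le T^*$ generations satisfy
$$\|\xi_j\|_\infty\le1\ \ (j\le t),\qquad 8\sum_{j\le t}y_j\cdot\xi_j^2\le1. \tag{11}$$
Sum (9) with $\tilde U=U$, and use (5) and $U^*-U(x_0)\le2$. This gives
$$S_t(U^*-U(x_t))+C\le\Lambda+3. \tag{12}$$
At most $(\Lambda+3)/\theta$ of these generations have $\tau<1$. Each of the others multiplies $S$ by $1+\theta\ge e^{\theta/2}$, so there are at most $1+2\log S^*/\theta$ of them. Therefore, if (11) always holds, the run stops before generation $T^*$ with error at most $\varepsilon$.

It remains to choose $B$ so that (11) holds. Below, $c$ is a sufficiently small absolute constant, and implied constants do not depend on it until it is fixed.

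**Part 1.** Take $\theta=c\varepsilon^{2/5}/\ell$. Maintain $B$ by Lemma 3, with target $H(x)$, bound $b=1$, and probes of width $\theta$. The target moves by at most $2\theta$ per generation.

Assume inductively that (12) holds after generation $t-1$. The record after the predictor of generation $t$ then has mass $O(\ell)$. By Lemma 3, (4) and $y_j\le\rho_j$,
$$\sum_{j\le t}y_j\cdot\xi_j^2=O\big((\theta^2S^*)^2(\theta\ell^3+T^*\theta^3)\big)=O(c^5).$$
Also $\|\xi\|_\infty\le2\theta^2S^*\sqrt{2\theta}=O(c^{5/2})$. So (11) holds for small $c$, which completes the induction. Each generation uses at most four evaluations, and $T^*=O(\varepsilon^{-2/5}\ell^2)$.

**Part 2.** Take $\theta=c\varepsilon^{1/3}/(d\ell)^2$. We write the changing Hessian as a short combination of fixed positive semidefinite matrices, and learn each by Lemma 2.

*Decomposition.* For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit set to zero. By (8), $x_j=(1-\zeta)x_{j^-}+\zeta p$ for a known $p\in\Delta$, where
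$$\zeta=1-S_{j^-}/S_j\le\theta(j-j^-).$$

Let $L_0,\dots,L_d$ be the Lagrange basis at the Chebyshev nodes of $[0,1]$. We use two classical facts about this interval [15]. First, $\sum_i|L_i|=O(d)$. Second, every polynomial $P$ of degree at most $d$ satisfies Markov's inequality $\max|P'|\le2d^2\max|P|$. Applied to the polynomials $\sum_i\pm L_i$, they give
$$\sum_i|L_i(\zeta)-L_i(0)|=O(d^3\zeta).$$

Attach $d+1$ *nodes* $\nu$ to $j$. Their points $q_\nu$ are the Chebyshev points of the segment from $x_{j^-}$ to $p$. Their coefficients $\gamma_\nu$ are the numbers $L_i(\zeta)-L_i(0)$. Interpolation is exact on polynomials of degree $d$, so
$$\Big|H(x_j)-H(x_{j^-})-\sum_\nu\gamma_\nu H(q_\nu)\Big|\le\Big(2+\sum_\nu|\gamma_\nu|\Big)O(\varepsilon).$$
Attach to $0$ a single node with point $x_0$ and coefficient $1$. When the current average is $x_t$, the nodes attached to $t,t^-,(t^-)^-,\dots,0$ are called *active*.

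We have $\sum_{j\le T^*}(j-j^-)\le T^*(1+\log_2T^*)$ and $1+\log_2T^*=O(\ell/c)$. So we can fix in advance a number $W=O(d^3\ell^2/c)$ that bounds both $1+\log_2T^*$ and the sum of $|\gamma_\nu|$ over all nodes. Telescoping gives
$$\Big|H(x_t)-\sum_{\nu\text{ active}}\gamma_\nu H(q_\nu)\Big|=O(W\varepsilon). \tag{13}$$

*Learning a node.* Put $\omega=\theta/W$. Choose the width of the $k$th probe at $q_\nu$ so that its symmetric matrix $\tilde H$ is within $\omega4^{-k}$ of $H(q_\nu)$ in operator norm. The probe gives the exact product of $s$ with
$$H_\nu^{(k)}=\tilde H+\omega(1-2\cdot4^{-k})I .$$
These matrices satisfy
$$H(q_\nu)\preceq H_\nu^{(1)}\preceq H_\nu^{(2)}\preceq\dots\preceq H(q_\nu)+\omega I .$$
So Lemma 2 applies repeatedly to an estimate $B_\nu$ that starts at $0$. Its diagonal increments sum to at most $2\cdot\mathbf 1$.

*Trials.* Compute the predictor with $B=\sum_{\text{active}}\gamma_\nu B_\nu$, without yet making the move. Probe every active node in direction $s$ and update its estimate. Lemma 2 produces vectors $v_\nu$ and $\Gamma_\nu$. Put $\Gamma=\sum_{\text{active}}|\gamma_\nu|\Gamma_\nu$.

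If $r\cdot\Gamma>\theta$, reject the predictor and try again with the updated estimates. Otherwise complete the generation using the predictor just computed. Over all trials,
$$\sum\Gamma\le2W\mathbf 1. \tag{14}$$

*Accepted trials.* By (4) and (14), $\rho\cdot\Gamma\le\theta+4W\theta\le5W\theta$. Put $e=\sum\gamma_\nu v_\nu$ and $\sigma=\sum|\gamma_\nu|\,s\cdot v_\nu$, summing over active nodes. Lemma 2 gives $\sigma\le2\theta\,\rho\cdot\Gamma\le10W\theta^2$. Together with Cauchy–Schwarz, it also gives $e^2\le\sigma\Gamma$. Hence
$$\|e\|_\infty=O(W\theta),\qquad y\cdot e^2=O(W^2\theta^3).$$
By (13), (4), the bound on $|\bar H-H(x)|$ and the choice of $\omega$,
$$\|(\bar H-B)s-e\|_\infty=O\big((\theta+W\varepsilon)\sqrt\theta\big).$$
The parameters satisfy $\theta^2S^*W(\theta+\varepsilon)=O(c/\ell)$. Therefore $\|\xi\|_\infty=O(c/\ell)$ and $y\cdot\xi^2=O(c^2\theta/\ell^2)$. Since $T^*\theta=O(\ell)$, condition (11) holds for small $c$. Fix such a $c$.

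*Rejected trials.* The records increase, and by (12) and (3) their mass is at most $2\Lambda+7$. By (14), there are at most $2W(2\Lambda+7)/\theta$ rejections. Each trial uses $O(d\ell)$ evaluations. The total is $O(d\ell\cdot W\ell/\theta)=O(\varepsilon^{-1/3}d^6\ell^6)$. ∎

### 8.6 Proof of Theorem 4

Fix $m\ge1$. For a small absolute constant $c$, put
$$\kappa=2^{-m},\qquad\eta=\frac{c}{m\Lambda^{3/2}\sqrt\kappa}.$$
At the start of a generation, write $w^0=z$ and decompose $J(z)=\sum_{k=0}^mM^k$, where
$$M^k=J(w^k)-J(w^{k+1})\quad(k<m),\qquad M^m=J(w^m).$$
Then $|M^k|\le b^k$, with the known bounds $b^k=\|w^k-w^{k+1}\|_1$ for $k<m$ and $b^m=1$. Maintain an estimate $B^k$ of each $M^k$ by Lemma 3, and let $B=\sum_kB^k$.

A generation has four steps.

1. Evaluate $f(z)$, and make the predictor move for $G(y)=\eta\big(f(z)+B(y-z)\big)$.
2. Evaluate $f(y)$, and make the corrector move with $\xi=\tau\eta\big(f(y)-f(z)-Bs\big)$.
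3. Probe at $w^0,\dots,w^m$ in direction $s$ with width $\kappa$. This gives each $M^ks$ with coordinatewise error at most $4\kappa\|s\|_1$.
4. Make a memory move, and update the $B^k$.

Stop after the first generation $T$ at which $C>2\Lambda$ or $T=\lceil4\Lambda/\kappa\rceil$. Output the mixture $\pi$ of the $y_t$ with weights proportional to $\tau_t$.

**Drift of the targets.** Consider a generation of cost $C_t$, and mark the state at its end with tildes. Put $a_0=\|\tilde z-z\|_1$, and $a_k=\|\tilde z-\tilde w^k\|_1$ for $k\ge1$. Applying (1) to the three moves gives $a_0^2\le6C_t$. The cost of the memory move gives $a_k^2\le2^kC_t$ for $k\ge1$. For all $k\ge0$, the definitions give
$$\|\tilde w^k-w^k\|_1=2^{-k}a_k,\qquad\|\tilde z-w^k\|_1\le2a_k .$$

For $k<m$, the target $M^k$ therefore changes by at most $\delta^k=2^{-k}(a_k+a_{k+1})$, and $b^k\le2(a_k+a_{k+1})$. The time scales cancel:
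$$b^k\delta^k+(\delta^k)^2=O(C_t).$$
The last target $M^m$ changes by at most $2\kappa$ per generation.

**Forecast errors.** The stopping rule gives $\sum_{t<T}C_t\le2\Lambda$ and $T\kappa=O(\Lambda)$. By (3), $\|\rho_T\|_1\le1+4\Lambda+2\kappa$. Lemma 3 thus gives, for each $k$,
$$\sum_{t\le T}y_t\cdot\big((M_t^k-B_t^k)s_t\big)^2=O(\kappa\Lambda^3).$$
Smoothness and (4) give $\|f(y)-f(z)-J(z)s\|_\infty\le\kappa$. By Cauchy–Schwarz over these $m+2$ error terms,
$$\sum_ty_t\cdot\xi_t^2=O(\eta^2m^2\kappa\Lambda^3)=O(c^2).$$
Since $|B|\le2m+1$, we also have $\|\xi_t\|_\infty\le\eta(2m+2)\sqrt{2\kappa}=O(c)$. For small $c$, inequality (5) becomes
$$\eta\sum_t\tau_tf(y_t)\cdot(u-y_t)+C\le2\Lambda\qquad\text{for all }u\in\Delta .$$

**Conclusion.** If $C>2\Lambda$, this shows that $I(\pi)<0$. Otherwise $T\ge4\Lambda/\kappa$, and at least $2\Lambda/\kappa$ generations have $\tau_t=1$. In both cases,
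$$I(\pi)\le\kappa/\eta=c^{-1}m\Lambda^{3/2}2^{-3m/2}.$$

Choose the least $m\ge1$ for which the right side is at most $\varepsilon$. Then $m=O(\log(n/\varepsilon))$ and $2^m=O(m^{2/3}\Lambda\varepsilon^{-2/3})$. Each generation uses $O(m)$ evaluations. The total is
$$O(m\Lambda2^m)=O(m^{5/3}\Lambda^2\varepsilon^{-2/3})=O\big(\varepsilon^{-2/3}\log^6(n/\varepsilon)\big).\qquad∎$$

### 8.7 Proof of Corollary 1

Fix a probability vector $\omega$ on the players. Let the types be the action profiles $a$, of which there are at most $n^N$. For a distribution $z$ on profiles with marginals $x$, define
$$f_a(z)=N^{-2}\sum_p\omega_pu_p(a_p,x_{-p}).$$
This landscape is smooth, and one query evaluates it. The invasion rate of a mixture is $N^{-2}\,\omega\cdot R(\pi)$, where $\pi$ is the corresponding mixture of products of marginals. So Theorem 4 finds $\pi$ with $\omega\cdot R(\pi)\le\varepsilon/2$, using $\varepsilon^{-2/3}\mathrm{poly}(N,\log(n/\varepsilon))$ queries. These queries also determine $R(\pi)\in[-1,1]^N$.

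We choose the weights by cutting planes, in the spirit of [19]. Let $Q$ be the set of probability vectors $\omega$ with $\omega\cdot R(\pi)\ge\varepsilon/2$ for every $\pi$ found so far. Use the centroid of $Q$ as the next weight vector. Stop when some convex combination of the vectors $R(\pi)$ is at most $\varepsilon$ in every coordinate. Since each $R_p$ is convex, the same combination of the mixtures is an $\varepsilon$-coarse correlated equilibrium.

Until we stop, the minimax theorem gives $\omega^*$ with $\omega^*\cdot R(\pi)>\varepsilon$ for all $\pi$ found. So $Q$ contains the copy of the simplex of weights shrunk about $\omega^*$ by the factor $\varepsilon/4$. Its relative volume is thus at least $(\varepsilon/4)^{N-1}$.

Grünbaum's theorem [20] states that a half-space whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Each round that does not stop cuts $Q$ by such a half-space. Hence there are $O(N\log(1/\varepsilon))$ rounds. ∎

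### 8.8 Proof of Theorem 5

We use the resisting-oracle method [5, 8]. Put $L=8\sqrt{K\log n}$, $\beta=1/(2L)$ and $v_0=\beta\mathbf 1$. The matrices for the two parts are, respectively,
$$A=-\frac1{4K}\sum_{k=1}^K(v_k-v_{k-1})(v_k-v_{k-1})^\top,\qquad A=\frac1L\sum_{k=1}^K\big(v_kv_{k-1}^\top-v_{k-1}v_k^\top\big).$$
The vectors $v_k$ are chosen during the run, separately for each part. Let $x_1,\dots,x_T$ be the evaluated states, and let $x_K$ be the output state or the mean of the output mixture.

**Choice of the vectors.** Once $x_t$ is known, consider the vectors in $[-1,1]^n$ orthogonal to $\mathbf 1,x_1,\dots,x_t,v_1,\dots,v_{t-1}$. A vertex of this polytope has at least $n-2t\ge n/2$ coordinates equal to $\pm1$. Scale a vertex down to squared Euclidean norm $n/2$, and multiply it by an independent random sign to obtain $v_t$.

In either matrix, the terms with $k>t$ annihilate $x_t$. So $Ax_t$ can be returned before the later vectors are chosen.

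Each entry of $\sum_{k\ge1}v_k$, and each entry of $LA$ in part 2, is a sum of $K$ martingale differences bounded by $2$. By Azuma's inequality, it exceeds $L$ in absolute value with probability at most $2e^{-L^2/(8K)}=2n^{-8}$. Fix signs for which none of these at most $n+n^2$ events occurs.

Then $|A|\le1$ in both parts. Moreover
$$p=\frac1n\Big(\mathbf 1+2\beta\sum_{k\ge1}v_k\Big)\in\Delta,\qquad v_k\cdot p=\beta\quad(0\le k\le K).$$
On the other hand, $v_0\cdot x_K=\beta$ and $v_K\cdot x_K=0$.

**Part 1.** We have $U(p)=0$. The $K$ numbers $(v_k-v_{k-1})\cdot x_K$ sum to $-\beta$, so their squares sum to at least $\beta^2/K$. Hence
$$U^*-U(x_K)\ge\frac{\beta^2}{8K^2}=\frac1{2048K^3\log n}.$$

**Part 2.** Since $x\cdot Ax=0$ for every $x$,
$$I(\pi)\ge p\cdot Ax_K=\frac\beta L\sum_{k=1}^K(v_{k-1}-v_k)\cdot x_K=\frac{\beta^2}L=\frac1{2048(K\log n)^{3/2}}.\qquad∎$$
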